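# The cost of perfect simulation from a Feynman–Kac path measure when the normalizing constant is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Feynman–Kac model with time horizon $n$ and normalizing constant $Z$, accessible only by simulating its transitions and evaluating its potentials. Lee, Doucet and Łatuszyński (2014) obtain a perfect sample from its path measure in expected time $O(n^2)$, provided that a forgetting constant $F$ is bounded and that a pilot run has estimated the normalizing constants well. We ask what perfect simulation costs when the pilot run may not be trusted. Given deterministic bounds $\bar F\ge F$ and $\bar Z\ge Z$, we show that the optimal expected cost is of order $\bar Fn^2\log(2\bar Z/Z)$. For potentials with values in $[1/2,1]$, the optimal cost is cubic in $n$. The upper bound is attained by a rejection sampler whose proposal is a particle filter and whose envelope is random and size-biased. The lower bound holds for every algorithm and cannot be amortized over repeated samples. We also determine the optimal cost of approximate simulation, and recover perfect simulation at quadratic cost, with no information about $Z$, under a two-sided form of forgetting.

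*Keywords:* Bernoulli factory; Feynman–Kac model; Lower bounds; Perfect simulation; Rejection sampling; Sequential Monte Carlo.

## 1 Introduction

Given a Feynman–Kac model with time horizon $n$, such as a hidden Markov model with $n$ observations, Sequential Monte Carlo (SMC) produces paths whose law is close to the path measure $\pi$. It requires only that transitions can be simulated and potentials evaluated. The same is true of the $\pi$-invariant iterated conditional SMC (i-cSMC) kernel of Andrieu et al. (2010). If $F$ is the forgetting constant of Section 2.1, then $O(Fn)$ particles make this kernel uniformly ergodic at a universal rate (Andrieu et al., 2018; see also Chopin and Singh, 2015; Lindsten et al., 2015). A total variation error $\delta$ is thus achieved at cost $O(Fn^2\log(1/\delta))$.

Less is known about $\delta=0$. The coupling from the past scheme of Andrieu et al. (2012) needs a simultaneous bound on the progeny of all reference paths, and the rejection sampler of Chan (2026) builds an envelope from the analytic form of the model. Lee, Doucet and Łatuszyński (2014), hereafter LDŁ, retain the generality of SMC. They add an artificial atom to the i-cSMC chain and detect regenerations with a Bernoulli factory, at expected cost $O(n^2)$. Their atom carries weights that must track the normalizing constants of the model. These are estimated in a pilot run, and LDŁ point out that the required minorization is then secured only with high probability. If the suprema of the potentials are used as weights instead, the atom typically takes all but an exponentially small part of the invariant mass.

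One might expect the pilot run to be a removable technicality. Rescaling the potentials changes the normalizing constant $Z$ without changing $\pi$, and a single particle filter of cost $O(n^2)$ estimates $Z$ well. Our main contribution is to show that it cannot be removed for free, and to find the price up to a universal constant. The results are summarized below. Costs are worst-case, and $\bar F$ is a sufficiently large constant in the first and the last two rows.

| Known to the sampler | Optimal expected cost of a perfect sample |
|---|---|
| $F\le\bar F$ | infinite |
| $F\le\bar F$ and $Z\le\bar Z$ | $\Theta(\bar Fn^2\log(2\bar Z/Z))$ |
| $F\le\bar F$, potentials in $[1/2,1]$ | $\Theta(n^3)$ |
| two-sided forgetting, nothing about $Z$ | $\Theta(n^2)$ |

The closest lower bound that we know of is due to Golowich et al. (2026b). They show that order $n^2/\log^2n$ queries to a deterministic approximate counting oracle are needed to sample at fixed accuracy, even when $Z$ is known. Their oracle is more informative than a simulator, so our results do not subsume theirs. We know of no earlier superquadratic lower bound under a forgetting condition. Among algorithms, the closest after LDŁ is that of Golowich et al. (2026a), who place SMC inside a rejection loop. It uses a known approximation of $Z$ and has a small but positive error.

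Section 2 fixes the computational model and collects facts about SMC. Section 3 develops the perfect sampler and Section 4 the matching lower bound. Two-sided forgetting is treated in Section 5. Section 6 discusses the results, and Section 7 applies them to a particle in an absorbing medium. Proofs are in the Appendix.

## 2 Feynman–Kac models and Sequential Monte Carlo

For a measure $\nu$, a kernel $M$ and a function $g$, we write $\nu(g):=\int g\,{\rm d}\nu$ and $Mg(z):=\int g(y)M(z,{\rm d}y)$. Relative entropy is denoted by ${\rm KL}(\cdot\,\|\,\cdot)$, and ${\rm kl}(u,v)$ is its value for Bernoulli laws with means $u$ and $v$. A $u$-coin is a source of independent Bernoulli($u$) variables. The letter $C$ denotes a universal constant whose value may change between occurrences.

### 2.1 Path measure and forgetting constant

A model $\mathcal F$ on a standard Borel space $\mathsf Z$ consists of an initial law $\mu$, Markov kernels $M_2,\ldots,M_n$ and potentials $G_1,\ldots,G_n:\mathsf Z\to[0,\infty)$. Let $(\xi_p)$ be the associated Markov chain, and set
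$$Z_p:=\mathbb E\prod_{i=1}^pG_i(\xi_i),\qquad Z_0:=1,\qquad Z:=Z_n .$$
We assume $0<Z_p<\infty$ for all $p$. The path measure on $\mathsf Z^n$ is
$$\pi({\rm d}x):=\frac1Z\Big[\prod_{p=1}^nG_p(x_p)\Big]\mu({\rm d}x_1)\prod_{p=2}^nM_p(x_{p-1},{\rm d}x_p).$$
It is carried by $\mathsf X_+:=S_1\times\cdots\times S_n$, where $S_p:=\{G_p>0\}$. For $1\le p\le q\le n$ let
$$h_{p,q}(z):=\mathbb E\Big[\prod_{i=p}^qG_i(\xi_i)\,\Big|\,\xi_p=z\Big],\qquad f_{p,q}:=\frac{Z_{p-1}}{Z_q}h_{p,q},\qquad F:=\max_{p\le q}\sup_zf_{p,q}(z).$$
The constant $F\ge1$ is the one used by LDŁ and by Andrieu et al. (2018).

### 2.2 Samplers and their cost

A *call* is a request $(p,z)$. It is answered by a fresh draw $z'\sim M_p(z,\cdot)$ together with the value $G_p(z')$, where $M_1(z,\cdot):=\mu$. A *sampler* is a randomized procedure that knows $n$ and $\mathsf Z$, makes calls adaptively at states of its choice, and almost surely stops and outputs a path.

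The *cost* of a sampler on a model is its expected number of calls. Its *error* is the total variation distance between the law of its output and $\pi$, and it is *perfect* if the error is zero. A sampler may be given constants $\bar F$ and $\bar Z$, with one or both of the following guarantees.

**(A1)** $F\le\bar F$.

**(A2)** $Z\le\bar Z$.

If upper bounds on the potentials are known, their product is a valid choice of $\bar Z$. It usually exceeds $Z$ by a factor exponential in $n$.

### 2.3 Unconditional and conditional runs

A *run* is one execution of SMC with $N$ particles and multinomial resampling. Write $\eta^N_p$ for the empirical measure of the particles at time $p$. The particles at time 1 are drawn independently from $\mu$. At time $p\ge2$, each particle independently selects a parent with probability proportional to $G_{p-1}$ and moves from it according to $M_p$. The run returns
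$$W:=\prod_{p=1}^n\eta^N_p(G_p)$$
and the ancestral path $X\in\mathsf X_+$ of a terminal particle selected with probability proportional to $G_n$. If all potentials vanish at some time, it returns $W=0$ and no path.

In a *conditional run* with reference path $x\in\mathsf X_+$, the first particle is held at $x_p$ at every time $p$, and the others evolve as before. We write $W_x>0$ for the resulting product. Either kind of run makes at most $Nn$ calls, and every run below uses fresh randomness.

**Lemma 1.** *The following hold.*

*(a) For all measurable $\varphi\ge0$, $\ \mathbb E[W\varphi(X,W);W>0]=Z\int\pi({\rm d}x)\,\mathbb E\,\varphi(x,W_x)$.*

*(b) For all $x\in\mathsf X_+$, $\ \mathbb EW_x\le(1+F/N)^nZ$.*

Part (a) is the basic identity of Andrieu et al. (2010). Part (b) is a variant of bounds in Andrieu et al. (2018) and LDŁ. We include short proofs that allow the potentials to vanish.

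Taking $\varphi=1$ and $\varphi(x,w)=w$ in (a), we find that under (A1), with $N=\lceil17\bar Fn\rceil$,
$$\mathbb EW=Z,\qquad{\rm var}(W)\le Z^2/16,\qquad\sup_{x\in\mathsf X_+}\mathbb EW_x\le17Z/16.\tag{1}$$

### 2.4 Bernoulli factory algorithms

We use two known constructions. The first is the solution by LDŁ of their Problem 1. The second is the two-coin algorithm, or Bernoulli race (Gonçalves et al., 2017; Dughmi et al., 2017).

**Lemma 2.** *(a) There is a universal constant $C_0$ such that, given a $u$-coin with unknown $u\ge1/5$, one can flip a $1/(10u)$-coin using at most $C_0$ flips on average.*

*(b) Given a $u$-coin and a $v$-coin with $u+v>0$, one can flip a $u/(u+v)$-coin using $2/(u+v)$ flips on average.*

## 3 Perfect simulation using a size-biased envelope

### 3.1 Rejection sampling with an SMC proposal

LDŁ observe that the law of $X$ could in principle serve as a proposal for rejection sampling, but that the density ratio is intractable. A preliminary thinning step turns this ratio into one that a Bernoulli factory can handle.

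Let $T>0$ be a random variable with finite mean, which we call the *envelope*. Let $T^*$ be its size-biased version, so that $\mathbb P(T^*\in{\rm d}t)=t\,\mathbb P(T\in{\rm d}t)/\mathbb ET$. With $T$ and $W_x$ independent, define
$$\kappa(x):=\mathbb E\left[\frac{T}{T+W_x}\right],\qquad x\in\mathsf X_+.\tag{2}$$

**Proposition 1.** *Perform a run, draw $T^*$ independently, and retain $X$ with probability $W/(W+T^*)$. Then*
$$\mathbb P(X\in{\rm d}x,\ X\text{ is retained})=\frac{Z}{\mathbb ET}\,\kappa(x)\,\pi({\rm d}x).$$

A $\kappa(x)$-coin can be flipped with one draw of $T$ and one conditional run. Suppose that $\kappa\ge1/5$ everywhere. Then Lemma 2(a) lets us accept a retained path with probability $1/(10\kappa(X))$. An accepted path has law $\pi$, and the overall acceptance probability is $Z/(10\,\mathbb ET)$.

A constant envelope does not suffice. The choice $T=\bar Z$ is valid but needs order $\bar Z/Z$ attempts. Fixing $T$ at a pilot estimate is efficient, but invalid whenever that estimate is much too small. If $T$ is drawn afresh at every flip, however, occasional underestimates are averaged out in (2). We are led to the following problem.

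**Problem 1.** Construct $T$ such that $T\ge Z/2$ with probability bounded below, $\mathbb ET=O(Z)$, and both $T$ and $T^*$ can be simulated exactly.

The estimate $W$ has the first two properties. By Lemma 1(a), though, its size-biased version is $W_x$ with $x\sim\pi$, so using it would be circular.

### 3.2 Construction of the envelope

Let $t_j:=2^{-j}\bar Z$, and define
$$\beta_j:=\mathbb P(W\le t_j),\qquad\beta_j^*:=\frac{\beta_j}{2-\beta_j}.$$
One run provides a flip of a $\beta_j$-coin. To flip a $\beta_j^*$-coin, flip the $\beta_j$-coin repeatedly, discard each 1 with probability $1/2$, and report the first outcome that is not discarded. This takes at most two runs on average.

The odds of a $\beta_j^*$-coin are exactly half those of a $\beta_j$-coin, which matches the ratio $t_j/t_{j-1}$. Algorithm 1 exploits this. It resembles the dice constructions of Morina et al. (2022), which also sample laws proportional to products of coin probabilities.

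> **Algorithm 1** Simulate $T$ or $T^*$, given $m\ge1$
>
> 1. For $j=1,\ldots,m$, let $B_j$ be a flip of a $\beta_j$-coin (for $T$) or of a $\beta_j^*$-coin (for $T^*$).
> 2. If $B_1\ge\cdots\ge B_m$, output $t_k$ with $k=\sum_jB_j$. Otherwise return to step 1.

In the analysis we use $J:=\lfloor\log_2(\bar Z/Z)\rfloor$, which the sampler does not know.

**Proposition 2.** *Assume (A1) and (A2), and let $N=\lceil17\bar Fn\rceil$. For every $m\ge1$:*

*(a) each pass through step 1 leads to an output with probability at least $\frac58(\frac34)^{(m-J-1)_+}$, in both versions of Algorithm 1;*

*(b) $T^*$ is the size-biased version of $T$;*

*(c) $\kappa(x)\ge1/5$ for all $x\in\mathsf X_+$;*

*(d) if $m\ge J$, then $\mathbb ET\le5Z$.*

Parts (b) and (c), on which exactness depends, hold for every $m$. We may therefore choose $m$ by a pilot experiment, since a poor choice affects only the running time.

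> **Algorithm 2** Perfect simulation under (A1) and (A2)
>
> Set $N=\lceil17\bar Fn\rceil$ and repeat the following attempt until a path is output.
>
> 1. Flip a $\beta_j$-coin for $j=1,2,\ldots$, and let $m$ be the first index at which the outcome is 0.
> 2. Draw $T^*$ by Algorithm 1. Perform a run, and retain its path $X$ with probability $W/(W+T^*)$.
> 3. If $X$ is retained, flip a $1/(10\kappa(X))$-coin, and output $X$ if it shows 1. Each flip of the $\kappa(X)$-coin uses a new conditional run and a new draw of $T$, with the same $m$.

### 3.3 Computational cost of Algorithm 2

**Proposition 3.** *For every $n\ge1$ and every model satisfying (A1) and (A2), Algorithm 2 is perfect and has cost at most*
$$C\,\bar Fn^2\log(2\bar Z/Z).$$

No lower bound on $Z$ or on the potentials is needed, and nothing is assumed about $Z_1,\ldots,Z_{n-1}$ beyond (A1).

## 4 Lower bounds for arbitrary samplers

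### 4.1 Tagged extension of a Feynman–Kac model

Our lower bound applies around any model in which a small increase in the expected weight is hard to detect.

**Definition.** A model is *$\theta$-tiltable* if, for every $p\ge2$, we have $\sup_zM_p(z,S_p)\le\theta$, and for every $a\in[1,7/6]$ there is a Markov kernel $M_p^{(a)}$ such that
$$M_p^{(a)}h_{p,q}=a\,M_ph_{p,q}\quad(p\le q\le n),\qquad\sup_z{\rm KL}\big(M_p(z,\cdot)\,\|\,M_p^{(a)}(z,\cdot)\big)\le8\theta(a-1)^2.\tag{3}$$

**Lemma 3.** *(a) Any model with $M_p(z,S_p)\le\theta\le3/4$ for all $z$ and all $p\ge2$ is $\theta$-tiltable.*

*(b) The model in which the $\xi_p$ are independent and uniform on $\{1/2,1\}$, with $G_p(z)=z$, is $3/2$-tiltable and has $F=4/3$.*

Let $n\ge64$, and let $d\ge1$ be the integer with $n/64<2^d\le n/32$. Put $\ell_j:=16\cdot2^{d-j}$ for $1\le j\le d$. Divide the times $2,\ldots,n$ into $d$ consecutive *stages*. Stage $j<d$ has $\ell_j$ steps. Stage $d$ takes all the remaining steps, of which there are at least $n/2+16$. Write $j(p)$ for the stage containing time $p$, with $j(1):=0$.

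The *tagged extension* $\mathcal F^0$ of $\mathcal F$ has states $(z,\sigma,\chi)\in\mathsf Z\times\{1,2,3,4\}^d\times\{0,1\}$. The coordinate $z$ evolves as in $\mathcal F$, and the potentials depend on $z$ alone. The *tag* $\sigma$ starts at $(1,\ldots,1)$. At the first step of stage $j$ its $j$th letter is redrawn, uniformly and independently, and otherwise it is left unchanged. The *flag* $\chi$ is always set to 0. Thus $\mathcal F^0$ has the same constants $F$ and $Z$ as $\mathcal F$.

### 4.2 Models with a hidden advantage

**Proposition 4.** *Let $\mathcal F$ be $\theta$-tiltable, $n\ge64$ and $\Lambda\ge2$. There are models $\mathcal F^w$, $w\in\{1,2,3,4\}^d$, on the state space of $\mathcal F^0$, with the following properties.*

*(a) Each $\mathcal F^w$ has normalizing constant $\Lambda Z$ and forgetting constant at most $14F$. If $\Lambda\le e^{n/16}$, it has the same potentials as $\mathcal F^0$.*

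*(b) Any sampler with error at most $1/(8\Lambda)$ on $\mathcal F^0$ and on every $\mathcal F^w$ has cost at least*
$$\frac{n^2\log\Lambda}{25000\,\theta}\tag{4}$$
*on $\mathcal F^0$.*

*(c) Any procedure that outputs $k$ independent perfect samples on each of these models has cost at least $k$ times (4) on $\mathcal F^0$.*

The model $\mathcal F^w$ rewards a path for as long as its tag agrees with the word $w$. The reward per step is of order $1/n$ in the first stage and doubles from one stage to the next. The information in a call made at a rewarded state is therefore multiplied by four at each stage, while the chance that a call is made at such a state is divided by four. Every call consequently carries information $O(\theta/n^2)$, although in the last stage the reward is a constant factor per step.

Over each of the earlier stages, the rewarded paths gain a factor of eight and lose a factor of four to the new letter. They therefore hold a fixed fraction of the total weight throughout, and this keeps the forgetting constant bounded. By time $n$, an event of probability $3/4$ under $\mathcal F^0$ has probability $3/(4\Lambda)$ under $\mathcal F^w$. A sampler must gather information of order $\log\Lambda$ to reproduce both probabilities.

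### 4.3 The optimal cost

Consider samplers with error at most $\delta$ on all models satisfying (A1) and (A2). Let $\mathsf C(n,\bar F,K,\delta)$ be the infimum, over these samplers, of the worst-case cost on those models that also satisfy $Z\ge\bar Z/K$. We use the convention $1/0=\infty$.

**Corollary 1.** *For all $n\ge64$, $\bar F\ge20$, $K\ge2$ and $0\le\delta\le1/16$,*
$$C^{-1}\bar Fn^2\log\min\{K,1/\delta\}\ \le\ \mathsf C(n,\bar F,K,\delta)\ \le\ C\,\bar Fn^2\log\min\{K,1/\delta\}.$$

For large $K$, perfect simulation is thus exactly as hard as simulation with error $1/K$. When $\delta\ge1/K$, the cost of i-cSMC quoted in Section 1 is optimal jointly in the forgetting constant, the horizon and the accuracy.

**Corollary 2.** *Fix $\bar F\ge20$ and let $n\ge64$.*

*(a) A sampler that is perfect on all models satisfying (A1) has infinite cost on some such model with a finite state space.*

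*(b) Among models satisfying (A1) with all potentials in $[1/2,1]$, the optimal worst-case cost of $k$ independent perfect samples is $\Theta(kn^3)$, uniformly in $k\ge1$.*

## 5 Perfect simulation under two-sided forgetting

Condition (A1) prevents a state from having much better prospects than a typical particle. It allows much worse prospects, and the models $\mathcal F^w$ rely on this. The following condition excludes it.

**(A3)** $f_{p,n}(z)\ge1/\bar F$ for all $p$ and all $z\in S_p$.

Each $f_{p,q}$ has mean one under the predictive distribution at time $p$. Hence (A1) and (A3) both hold if all ratios $h_{p,q}(z)/h_{p,q}(z')$ are at most $\bar F$, as happens under the usual strong mixing conditions (Del Moral, 2004).

**Lemma 4.** *Assume (A1) and (A3), and let $N\ge4\bar F^5n$. Then $\mathbb E[W_x/Z]\le2$ and $\mathbb E[Z/W_x]\le2$ for all $x\in\mathsf X_+$.*

Now take a constant envelope $T=\psi$ in (2). If $\psi\ll Z$ then $\kappa$ is small. However, Lemma 4 implies that $\kappa$ varies by at most a factor of four over $\mathsf X_+$, whatever the value of $\psi$. Its unknown scale can therefore be cancelled by comparison with a fixed path.

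> **Algorithm 3** Perfect simulation under (A1) and (A3)
>
> 1. Set $N=\lceil4\bar F^5n\rceil$. Perform runs until one returns a path $x_0$.
> 2. Let $\psi$ be the value $W_{x_0}$ from one conditional run, and define $\kappa$ by (2) with $T=\psi$.
> 3. Repeat until a path is output:
>    - (a) Perform a run, and retain its path $X$ with probability $W/(W+\psi)$.
>    - (b) If $X$ is retained, let $s:=\kappa(X)/\{\kappa(X)+\kappa(x_0)\}$. Using Lemma 2, flip an $s$-coin and, independently, a $1/(10s)$-coin. Output $X$ if the first shows 0 and the second shows 1.

**Proposition 5.** *On every model satisfying (A1) and (A3), Algorithm 3 is perfect and has cost at most $C\bar F^5n^2$. If $n\ge64$ and $\bar F\ge20$, every sampler that is perfect on this class has worst-case cost at least $C^{-1}\bar Fn^2$.*

## 6 Discussion

### 6.1 Pilot runs and diagnostics

A procedure that tunes itself, applies a safety margin and runs diagnostics is still a sampler in the sense of Section 2.2, provided that it terminates. By Corollary 2(b), no such procedure is both perfect and subcubic under (A1) and boundedness of the potentials alone. Nor can one long pilot run be shared among many samples, since the lower bound is linear in $k$. The caveat that LDŁ attach to their tuning is therefore intrinsic to the problem. Their quadratic rate does hold with no failure probability if $Z$ is known within a constant factor, by Proposition 3, or if (A3) holds, by Proposition 5.

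### 6.2 Remarks

The additional cost of Algorithm 2 comes from independent particle filters, and the $m$ coins in a pass of Algorithm 1 can be flipped in parallel. We have made no attempt to optimize constants, and our algorithms still require a valid $\bar F$. The lower bounds concern access by simulation, and do not apply to methods that evaluate transition densities. We have not determined the correct power of $\bar F$ in Proposition 5.

## 7 Application to a particle in an absorbing medium

Following LDŁ, let $\mu$ be uniform on $[0,1]$, let $M_p(z,\cdot)$ be normal with mean $z$ and variance $1/4$, and let $G_p$ be the indicator of $[0,1]$. The survival probability $M_p(z,[0,1])$ is at most $0.683$ for all $z$, and at least $0.477$ for $z\in[0,1]$. Transition densities from any two points of $[0,1]$ have ratio at most $e^2$ on $[0,1]$, so each $h_{p,q}$ varies there by at most this factor. It follows that
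$$e^{-2}\le f_{p,q}\le e^2/0.477<15.5\ \text{ on }[0,1],\qquad Z\ge0.477^{\,n}.$$

Call a sampler *generic* if it is defined for every state space, only stores states, submits them to calls and outputs them, and bases its decisions on potential values and its own randomness. Algorithms 2 and 3 are generic, as are SMC and i-cSMC. A generic sampler has the same cost on a model as on its tagged extension.

Apply Lemma 3(a) and Proposition 4 with $\Lambda=e^{n/16}$. Any generic sampler that is perfect for all models with indicator potentials and $F\le217$ then has cost $\Omega(n^3)$ *on this particular model*. Algorithm 2 with $\bar F=217$ and $\bar Z=1$ attains that order. Algorithm 3 with $\bar F=16$, which relies on (A3), samples the same model perfectly at cost $O(n^2)$. Even for this simple model, the exponent depends on what the sampler is entitled to assume.

## A Proofs

We repeatedly use Wald's identity in the following form. If a subroutine is executed with fresh randomness until a stopping time, the expected total cost is the expected number of executions times the expected cost of one.

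### A.1 Proofs for Section 2

*Proof of Lemma 1.* (a) Denote the particles by $\zeta_p^i$ and fix indices $k_1,\ldots,k_n$. In the joint law of a run, selecting the lineage $k_1,\ldots,k_n$ contributes the factor
$$\prod_{p=1}^n\frac{G_p(\zeta_p^{k_p})}{\sum_iG_p(\zeta_p^i)}.$$
Multiplication by $W$ turns this into $N^{-n}\prod_pG_p(\zeta_p^{k_p})$. Together with the transitions along the lineage, this gives $N^{-n}Z\pi({\rm d}x)$. The remaining factors form the law of the other particles in a conditional run with reference path $x$, up to a relabelling that leaves $W$ unchanged. Summing over the $N^n$ lineages proves (a).

(b) In a conditional run, let $V_p:=\prod_{i\le p}\eta_i^N(G_i)$ and $V_0:=1$. Given the past, the $N-1$ free particles at time $p$ are independent with common law $\Phi_p$, where
$$\Phi_1=\mu,\qquad\Phi_p(g)=\eta^N_{p-1}(G_{p-1}M_pg)/\eta^N_{p-1}(G_{p-1}).$$
Put $U_{p,q}:=V_{p-1}\eta_p^N(h_{p,q})$ and $U_{0,q}:=Z_q$. Since $h_{p-1,q}=G_{p-1}M_ph_{p,q}$, we have
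$$V_{p-1}\Phi_p(h_{p,q})=U_{p-1,q},\qquad U_{q,q}=V_q.\tag{5}$$
The reference particle contributes $h_{p,q}(x_p)/N\le FZ_q/(NZ_{p-1})$ to $\eta_p^N(h_{p,q})$. Writing $e_p:=\mathbb EV_p/Z_p$, we obtain
$$\mathbb EU_{p,q}\le\mathbb EU_{p-1,q}+(F/N)Z_qe_{p-1}.$$
Summing over $p\le q$ gives $e_q\le1+(F/N)\sum_{p=0}^{q-1}e_p$. By induction $e_q\le(1+F/N)^q$, and we take $q=n$. ∎

*Proof of Lemma 2.* (a) Huber (2016, Theorem 1) shows that, for known $c>1$ and $\varepsilon\in(0,1)$, a $cv$-coin can be flipped using at most $9.5c/\varepsilon$ flips of a $v$-coin on average, whenever $cv\le1-\varepsilon$. Take $v=1-u$, $c=10/9$ and $\varepsilon=1/9$. Draw $L$ with $\mathbb P(L=l)=\frac1{10}(\frac9{10})^l$ for $l\ge0$, and output 1 if $L$ flips of the $cv$-coin all show 1. The success probability is $\frac1{10}\sum_l(1-u)^l=1/(10u)$. The expected number of flips is at most $9\cdot95$.

(b) Choose one of the two coins uniformly and flip it. Repeat until a 1 appears, and report whether it came from the $u$-coin. Each trial stops with probability $(u+v)/2$, of which $u/2$ is due to the $u$-coin. ∎

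### A.2 Proofs for Section 3

*Proof of Proposition 1.* By Lemma 1(a), the retained measure is $Z\pi({\rm d}x)\,\mathbb E[1/(W_x+T^*)]$. By the definition of $T^*$, the last expectation equals $\kappa(x)/\mathbb ET$. ∎

*Proof of Proposition 2.* We have $J\ge0$ and $t_{J+1}<Z\le t_J$. Chebyshev's inequality and (1) give
$$1-\beta_{J-i}\le\frac1{16(2^i-1)^2}\le\frac{4^{1-i}}{16}\quad(i\ge1),\qquad\beta_j\le\frac14\quad(j\ge J+2).\tag{6}$$
In particular, $\sum_{j\le J-1}(1-\beta_j)\le1/12$.

(a) Let $(\alpha_j)$ stand for either $(\beta_j)$ or $(\beta_j^*)$. This sequence is non-increasing, and satisfies $\alpha_j\le\beta_j$ and $1-\alpha_j\le2(1-\beta_j)$. A pass succeeds if the following three independent events occur, where conditions involving an index outside $\{1,\ldots,m\}$ are ignored.

- $B_j=1$ for all $j\le J-1$. By (6), this has probability at least $5/6$.
- $(B_J,B_{J+1})\ne(0,1)$. This has probability at least $1-(1-\alpha_J)\alpha_J\ge3/4$.
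- $B_j=0$ for all $j\ge J+2$. This has probability at least $(3/4)^{(m-J-1)_+}$.

Multiplying these bounds proves (a).

(b) The probabilities $\rho_k:=\mathbb P(T=t_k)$, $0\le k\le m$, satisfy
$$\rho_k\propto\prod_{j=1}^k\beta_j\prod_{j=k+1}^m(1-\beta_j).\tag{7}$$
Replacing each $\beta_j$ by $\beta_j^*$ multiplies the right-hand side by $2^{m-k}/\prod_{j=1}^m(2-\beta_j)$. As a function of $k$, this factor is proportional to $t_k$.

(c) By (7), $\rho_k(1-\beta_k)=\rho_{k-1}\beta_k$ for $1\le k\le m$. With (6), this gives $\rho_k\le\rho_{k-1}/3$ for $J+2\le k\le m$. Hence $\mathbb P(T<t_{J+1})\le\frac12\mathbb P(T\ge t_{J+1})$, so $T\ge t_{J+1}\ge Z/2$ with probability at least $2/3$. For $t\ge Z/2$, Jensen's inequality and (1) give
$$\mathbb E\frac t{t+W_x}\ge\frac t{t+17Z/16}\ge\frac8{25}.$$
Thus $\kappa(x)\ge16/75>1/5$.

(d) If $m\ge J$, the same recursion and (6) give $\rho_{k-1}\le\rho_k/15$ for $1\le k\le J-1$. Therefore $\rho_{J-1-i}\le15^{-i}$ for $1\le i\le J-1$. Since $t_{J-1}<4Z$,
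$$\mathbb ET\le t_{J-1}\sum_{i\ge0}(2/15)^i<\tfrac{15}{13}\cdot4Z<5Z.\qquad∎$$

*Proof of Proposition 3.* By (6), the index $m$ chosen in step 1 is almost surely finite, and
$$\mathbb P(m\ge J)\ge11/12,\qquad\mathbb P(m=J+1+i)\le4^{1-i}\quad(i\ge1).$$

Condition on $m$. By Proposition 2(c), the Bernoulli factory in step 3 is used within its range of validity. By Propositions 1 and 2(b), the attempt outputs a path in a set $A$ with probability $Z\pi(A)/(10\,\mathbb E[T\mid m])$. Averaging over $m$, this probability is $c\,\pi(A)$ for a constant $c$ that does not depend on $A$. Proposition 2(d) gives $c\ge\frac{11}{12}\cdot\frac1{50}>\frac1{55}$. The attempts are independent and identically distributed, so the output has law $\pi$ and at most 55 attempts are needed on average.

Given $m$, an attempt executes Algorithm 1 at most $1+C_0$ times on average. By Proposition 2(a), it therefore uses at most $Cm(4/3)^{(m-J-1)_+}$ runs on average. Finally,
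$$\mathbb E\big[m(4/3)^{(m-J-1)_+}\big]\le J+1+\sum_{i\ge1}(J+1+i)\,4\cdot3^{-i}=3J+6.$$
Each run makes at most $18\bar Fn^2$ calls, and the bound follows. ∎

### A.3 Proofs for Section 4

*Proof of Lemma 3.* We use the standard bound ${\rm kl}(u,v)\le(u-v)^2/\{v(1-v)\}$.

(a) Let $v:=M_p(z,S_p)$. Give $M_p^{(a)}(z,\cdot)$ the density $a$ on $S_p$ and $(1-av)/(1-v)$ off $S_p$, with respect to $M_p(z,\cdot)$. The first part of (3) holds because $h_{p,q}$ vanishes off $S_p$. Since $av\le7/8$, the relative entropy is ${\rm kl}(v,av)\le8v(a-1)^2$.

(b) Here $f_{p,q}(z)=4z/3$. Let $M_p^{(a)}$ give the state 1 probability $\frac12+\frac32(a-1)$, which is at most $\frac34$. This multiplies the mean of $z$ by $a$, and the relative entropy is at most $12(a-1)^2$. ∎

*Proof of Proposition 4.*

*Step 1: the gains.* Put $\bar a_p:=8^{1/\ell_{j(p)}}$ for $p\ge2$. Since $\ell_j\ge16$ and $(8^x-1)/x$ is increasing in $x$,
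$$\bar a_p-1\le\frac5{2\ell_{j(p)}}<\frac16.\tag{8}$$
Call a sequence $(a_2,\ldots,a_n)$ *admissible* if, for some $p_*\in\{2,\ldots,n\}$,

- $a_p=\bar a_p$ for $p<p_*$ and $a_p=1$ for $p>p_*$;
- $a_{p_*}\ge1$, and also $a_{p_*}\le\bar a_{p_*}$ unless $p_*=n$.

Fix a word $w$. A tag is *good at time $p$* if its first $j(p)$ letters agree with those of $w$. Let $I_p$ indicate that the tag process is good at time $p$. Then $1=I_1\ge I_2\ge\cdots$ and $\mathbb P(I_p=1)=4^{-j(p)}$. Define
$$R_p:=\mathbb E\prod_{i=2}^pa_i^{I_i},\qquad H_p:=4^{-j(p)}\prod_{i=2}^pa_i,\qquad r_{p,q}:=\mathbb E\Big[\prod_{i=p+1}^qa_i^{I_i}\,\Big|\,I_p=1\Big],$$
with $R_0=R_1=1$. These quantities do not depend on $w$, and $H_p$ is the contribution to $R_p$ of the event $\{I_p=1\}$. The sequence $(R_p)$ is non-decreasing, and
$$1\le r_{p,q}\le R_q/H_p.\tag{9}$$

Let $2\le p<p_*$ and $j=j(p)$. For $i\le j$, the tag first disagrees with $w$ at its $i$th letter with probability $\frac34\,4^{1-i}$, and it has then collected the gain $8^{i-1}$. Hence $R_p-H_p=\frac34(2^j-1)$. On the other hand, $H_p\ge4^{-j}8^{j-1}=2^j/8$. Since also $R_1=H_1$,
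$$R_p\le7H_p\qquad(1\le p<p_*).\tag{10}$$

Now raise the gains continuously, one at a time, through the admissible sequences. Then $R_n$ increases continuously from 1 to infinity. When $a_p=\bar a_p$ for all $p$,
$$R_n\ge H_n\ge4^{-d}\,8^{d-1}\,8^{(n/2+16)/16}\ge8^{n/32}\ge e^{n/16}.$$
We may therefore fix an admissible sequence with $R_n=\Lambda$, and with $a_n\le\bar a_n$ if $\Lambda\le e^{n/16}$. We refer to $a_n>\bar a_n$ as the *exceptional case*.

*Step 2: the models.* The model $\mathcal F^w$ has the same initial law as $\mathcal F^0$. At time $p\ge2$, it first updates the tag as in $\mathcal F^0$. It then draws $z'$ from $M_p^{(a_p)}(z,\cdot)$ if the new tag is good, and from $M_p(z,\cdot)$ otherwise. The flag is set to 0, and the potentials are those of $\mathcal F^0$.

In the exceptional case the last step is different. We draw $z'\sim M_n(z,\cdot)$ for every tag. If the tag is good and $z'\in S_n$, the flag is set to 1 with probability $1/2$. The last potential is $G_n(z')(2a_n-1)^\chi$.

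In both cases, a good tag at time $p$ multiplies the expected value of the remaining potentials by $a_p$. By (3) and backward induction on $p$,
$$h^w_{p,q}(z,\sigma,\chi)=\begin{cases}r_{p,q}\,h_{p,q}(z)&\text{if }\sigma\text{ is good at time }p,\\ h_{p,q}(z)&\text{otherwise,}\end{cases}\tag{11}$$
except for $p=q=n$ in the exceptional case. Taking $p=1$ gives $Z_q^w=R_qZ_q$, and in particular $Z^w=\Lambda Z$.

Whenever (11) applies, $f^w_{p,q}\le F\,r_{p,q}R_{p-1}/R_q$. If $p\ge p_*$, then $r_{p,q}=1$ and this bound is at most $F$. If $p<p_*$, it is at most $FR_p/H_p\le7F$, by (9) and (10). In the remaining case we have $p_*=n$ and $R_n\ge H_n=a_nH_{n-1}$, so
$$f^w_{n,n}\le2a_nF\,R_{n-1}/R_n\le2F\,R_{n-1}/H_{n-1}\le14F.$$
This proves (a).

*Step 3: the information in one call.* For a call $y$, let $D_w(y)$ be the relative entropy of the law of its answer under $\mathcal F^0$ with respect to that under $\mathcal F^w$. The returned potential adds nothing to this, because the two models have the same potentials on states with flag 0, and $\mathcal F^0$ returns only such states. At time 1 we have $D_w(y)=0$.

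Consider a call at a time $p$ in stage $j$. The new tag has the same law in both models. Given that tag, the laws of the answers differ only if it is good, and this happens for a fraction $4^{-j}$ of the words $w$. By (3) and (8), the average of $D_w(y)$ over $w$ is at most
$$4^{-j}\cdot8\theta\cdot\frac{25}{4\ell_j^2}=\frac{50}{256}\,\theta\,4^{-d}.$$
For the last step in the exceptional case, the average is at most $4^{-d}\theta\log2$. Hence, for every call $y$,
$$4^{-d}\sum_wD_w(y)\le\theta\,4^{-d}\le4096\,\theta/n^2.\tag{12}$$

*Step 4: the information needed.* We use a standard change of measure inequality (see, e.g., Kaufmann et al., 2016, Lemma 1). Let the procedure make calls $y_1,\ldots,y_\tau$, and let $O$ be a function of its output taking finitely many values. Write $\mathbb P_0$ and $\mathbb P_w$ for its law under $\mathcal F^0$ and $\mathcal F^w$. Then
$${\rm KL}\big(\mathbb P_0(O\in\cdot)\,\|\,\mathbb P_w(O\in\cdot)\big)\le\mathbb E_0\sum_{i=1}^\tau D_w(y_i).\tag{13}$$
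Indeed, by the chain rule, the record of the internal randomness and the first $\min\{\tau,l\}$ answers has relative entropy $\mathbb E_0\sum_{i\le\min\{\tau,l\}}D_w(y_i)$. This record determines the variable that equals $O$ on $\{\tau\le l\}$ and an extra symbol otherwise. Data processing, followed by lower semicontinuity as $l\to\infty$, gives (13).

Let $A_w$ be the set of paths whose final tag has first letter different from $w_1$. Its probability under the path measure of $\mathcal F^0$ is $3/4$. Paths in $A_w$ receive no gain, so its probability under the path measure of $\mathcal F^w$ is $3/(4\Lambda)$. Let $O$ indicate that the output lies in $A_w$. For a sampler as in (b),
$$\mathbb P_0(O=1)\ge u:=11/16,\qquad\mathbb P_w(O=1)\le v:=7/(8\Lambda).$$
The left-hand side of (13) is therefore at least ${\rm kl}(u,v)$, and
$${\rm kl}(u,v)\ge\tfrac16\log\Lambda.\tag{14}$$
To check (14), note that at $\Lambda=2$ Pinsker's inequality gives ${\rm kl}(u,v)\ge1/8>\frac16\log2$. For $\Lambda\ge2$, the derivative of ${\rm kl}(u,v)$ with respect to $\log\Lambda$ is $(u-v)/(1-v)\ge1/4$.

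The law $\mathbb P_0$ does not depend on $w$. Averaging (13) over $w$ and using (12) therefore gives
$$\tfrac16\log\Lambda\le4096\,\theta\,n^{-2}\,\mathbb E_0\tau,$$
which proves (b).

For (c), let $O$ be the vector of the $k$ indicators of $A_w$. The left-hand side of (13) is then $k\,{\rm kl}(3/4,3/(4\Lambda))\ge k\,{\rm kl}(u,v)$, and we conclude in the same way. ∎

*Proof of Corollary 1.* For the lower bound, let the $\xi_p$ be independent Bernoulli($\theta$) variables with $\theta=14/\bar F\le3/4$, and let $G_p(z)=z$. Then $f_{p,q}(z)=z/\theta$, so $14F=\bar F$. Multiply $G_1$ by a constant so that $Z=\bar Z/K$. This does not change the functions $f_{p,q}$. Apply Lemma 3(a) and Proposition 4 with $\Lambda=\min\{K,1/(8\delta)\}\ge2$. All the models involved satisfy (A1) and (A2). Since $\delta\le1/16$, we have $\log\Lambda\ge\frac14\log\min\{K,1/\delta\}$, and (4) gives the claim.

If $K\le1/\delta$, the upper bound follows from Proposition 3. Otherwise, we use the following variant of the kernel of Andrieu et al. (2012), with $N$ as in (1). From $x\in\mathsf X_+$, perform a conditional run and an independent run, and move to $X$ with probability $W/(W+W_x)$. By Lemma 1(a), accepted moves to $x'$ have density
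$$Z\,\mathbb E\big[1/(W_x+W_{x'})\big]$$
with respect to $\pi$, where the two conditional runs are independent. This density is symmetric in $x$ and $x'$, so the chain is $\pi$-reversible. It is at least $8/17$, by (1) and Jensen's inequality. After $l$ steps the error is thus at most $(9/17)^l$. A starting path is found in $O(1)$ runs on average, since $\mathbb P(W>0)\ge15/16$ by (1). ∎

*Proof of Corollary 2.* (a) Take the Bernoulli model of the previous proof. Its tagged extension does not depend on $\Lambda$, so we may let $\Lambda\to\infty$ in (4).

(b) Since $2^{-n}\le Z\le1$, the upper bound follows from Proposition 3 with $\bar Z=1$. For the lower bound, apply Proposition 4(c) to the model of Lemma 3(b) with $\Lambda=e^{n/16}$. The potentials are unchanged, and $14F<20$. ∎

### A.4 Proofs for Section 5

*Proof of Lemma 4.* The first bound follows from Lemma 1(b). For the second, (5) gives
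$$\frac Z{W_x}=\prod_{p=1}^n\frac{U_{p-1,n}}{U_{p,n}}=\prod_{p=1}^n\frac{\Phi_p(f_{p,n})}{\eta_p^N(f_{p,n})}.$$
Fix $p$, condition on the particles before time $p$, and write $f:=f_{p,n}$ and $\lambda:=\Phi_p(f)$. If $p=1$, then $\lambda=1$. If $p\ge2$, then $\Phi_p$ is a mixture of laws $M_p(z,\cdot)$ with $z\in S_{p-1}$, and for such $z$,
$$M_pf(z)=f_{p-1,n}(z)/f_{p-1,p-1}(z)\ge\bar F^{-2}.$$
In either case $\lambda\ge\bar F^{-2}$.

Let $Y_1,\ldots,Y_N$ be independent copies of $f(\zeta)$, where $\zeta\sim\Phi_p$. Put
$$\Sigma:=f(x_p)+Y_1+\cdots+Y_{N-1},\qquad\Sigma_+:=\Sigma+Y_N.$$
The conditional expectation of the $p$th factor is $u:=N\lambda\,\mathbb E[1/\Sigma]=N\,\mathbb E[Y_N/\Sigma]$. It is finite because $\Sigma\ge1/\bar F$. Since $Y_N\le\bar F$, we also have $\Sigma_+\le2\bar F^2\Sigma$, and so
$$\frac{Y_N}\Sigma=\frac{Y_N}{\Sigma_+}+\frac{Y_N^2}{\Sigma\,\Sigma_+}\le\frac{Y_N}{\Sigma_+}+2\bar F^3\frac{Y_N}{\Sigma_+^2}.$$
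By exchangeability, $N\,\mathbb E[Y_N/\Sigma_+]\le1$ and $N\,\mathbb E[Y_N/\Sigma_+^2]\le\mathbb E[1/\Sigma_+]\le u/(N\lambda)$. Hence
$$u\le1+2\bar F^5u/N\le1+u/(2n).$$
Taking conditional expectations successively, we obtain $\mathbb E[Z/W_x]\le\{1-1/(2n)\}^{-n}\le2$. ∎

*Proof of Proposition 5.* Lemmas 1(a) and 4 give $\mathbb EW^2\le2Z^2$. Hence $\mathbb P(W>0)\ge1/2$, and step 1 takes at most two runs on average.

Condition on $x_0$ and $\psi$. The quantity $\psi/(\psi+W_x)$ is convex in $W_x$ and concave in $1/W_x$. Jensen's inequality and Lemma 4 therefore give
$$\frac\psi{\psi+2Z}\le\kappa(x)\le\frac\psi{\psi+Z/2},\qquad x\in\mathsf X_+.$$
The ratio of these two bounds is at most 4, so $s\ge1/5$ and Lemma 2(a) applies. Step 3(b) accepts with probability
$$\frac{1-s}{10s}=\frac{\kappa(x_0)}{10\kappa(X)}.$$
By Proposition 1, one attempt outputs a path in $A$ with probability $Z\kappa(x_0)\pi(A)/(10\psi)$. The output thus has law $\pi$, for every value of $x_0$ and $\psi$.

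The expected number of attempts is at most $10(\psi+2Z)/Z$. By Lemma 2, each attempt uses at most $(2+C_0)(\psi+2Z)/\psi$ runs on average. The product of these bounds is
$$10(2+C_0)\left(\frac\psi Z+4+\frac{4Z}\psi\right).$$
Since $\psi$ has the law of $W_{x_0}$, Lemma 4 bounds its expectation by $140(2+C_0)$. Each run makes at most $5\bar F^5n^2$ calls, which proves the upper bound.

For the lower bound, apply Proposition 4 with $\Lambda=2$ to the Bernoulli model in the proof of Corollary 1. By (11), $f^w_{p,n}\ge f_{p,n}R_{p-1}/R_n\ge f_{p,n}/2$. The models $\mathcal F^0$ and $\mathcal F^w$ therefore satisfy (A3) as well as (A1), and (4) applies with $\theta=14/\bar F$. ∎
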